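# LIFETIME QUERY COMPLEXITY OF ASYMPTOTICALLY OPTIMAL BANDITS WITH HIDDEN ACTION SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a hidden matroid, a semi-bandit learner can attain the optimal logarithmic regret coefficient with polynomially many expected oracle calls over an infinite horizon. We show that matroid structure is unnecessary when the oracle maximizes the KL index of the ESCB algorithm. For every hidden family of subsets of $d$ independent Bernoulli arms, $O(d^4)$ expected calls suffice to attain the exact Graves–Lai coefficient at every mean vector in $(0,1)^d$, ties included. If the learner may instead ask arbitrary yes/no questions, the optimal worst-case expected number is $\Theta(d^3)$.

Both results rest on an exact reduction that holds for every noiseless oracle. It covers finite-action models with sub-Gaussian exponential-family observations, a continuous parametrization by polynomials and exponentials, and known actions that identify the parameter. There the optimal lifetime query count equals the value of a finite, noise-free game. It is at most $p+1$ times the count needed when the $p$-dimensional parameter is known. Regret guarantees are asymptotic, and computation between queries is unrestricted.

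## 1 INTRODUCTION

In a *structured bandit*, one unknown parameter determines the observation laws of many actions. The best logarithmic regret coefficient $C^\star$ is the value of an optimization problem over the whole action set (Graves & Lai, 1997). For paths, matchings or policies, this set is exponentially large and is usually reached through an oracle. Nguyen & Dam (2026) recently showed that for Bernoulli matroid semi-bandits, $C^\star$ is attainable with polynomially many expected independence queries over the entire run. Their argument uses basis exchange, which reduces optimal exploration to comparisons between pairs of means. We ask whether the phenomenon extends to arbitrary action sets, and what determines its cost.

There are two obstacles. First, the general Graves–Lai program is nonlinear, with exponentially many variables and constraints. An approximate solution yields an approximate coefficient, and refining it indefinitely gives no uniform query bound. Second, the actions that matter change across curved surfaces in parameter space. The true parameter may lie on such a surface, in which case an empirical estimate can cross it infinitely often.

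We handle the first obstacle with an exact primal–dual search whose length does not depend on numerical precision. For the second, we track the parameter through a stratification. Outside an event of small probability, every revision of the guess increases its dimension.

**Contributions.**

- **Exact reduction.** Under the assumptions of Section 2, the lifetime query complexity of attaining $C^\star$ equals the value of a finite game, for every oracle and class of hidden action sets. Not knowing the parameter costs at most a factor $p+1$ (Theorem 1).
- **Arbitrary action sets.** With two optimization oracles, $O((p+1)D^2\log K)$ expected calls suffice. Here $K$ counts potential actions and $D$ is the rank of the KL divergences (Theorem 2). For Bernoulli semi-bandits, this gives $O(d^4)$ calls to the KL-index oracle alone (Corollary 1).
- **Tight information bound.** Attaining $C^\star$ on all Bernoulli semi-bandits takes $\Theta(d^3)$ expected yes/no questions in the worst case, although a family takes $2^d$ bits to describe. Every oracle that returns one action per call needs $\Omega(d^2)$ calls (Theorem 3).

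**Table 1:** Oracle use and regret in semi-bandits with $d$ arms.

| Method | Action sets | Oracle calls | Regret |
|---|---|---|---|
| ESCB (Combes et al., 2015) | Arbitrary | $T$, KL index | $O_\mu(\log T)$ |
| Kim et al. (2025) | Arbitrary | $O(d\log\log T)$, optimization | $\widetilde O_d(\sqrt T)$ |
| ECR-KL (Nguyen & Dam, 2026) | Matroids | $O(d^2\log d)$ expected, independence | Exact $C^\star$ |
| Corollary 1 | Arbitrary | $O(d^4)$ expected, KL index | Exact $C^\star$ |
| Theorem 3 | Arbitrary | $\Theta(d^3)$ expected, yes/no | Exact $C^\star$ |

## 2 MODEL AND REGRET BENCHMARK

**Notation.** Norms are Euclidean, $0\cdot\infty=0$, and $\mathrm{kl}$ is the Bernoulli divergence. A set or function is *definable* if it has a first-order description over the reals using $+,\times,<,\exp$ and real constants.

**Stochastic interaction.** The learner knows a universe $\mathcal U$ of $K\ge2$ actions, a class $\mathcal H$ of subsets of $\mathcal U$, and a set $\Theta$ of dimension $p$ in a Euclidean space. An instance is a hidden family $\mathcal A\in\mathcal H$ and a hidden parameter $\theta\in\Theta$. In each round the learner must play an action $a\in\mathcal A$. It observes an independent vector $Z\sim\nu_{\theta,a}$ with mean $m_a(\theta)$. The reward is a known linear function of $Z$, with mean $r_\theta(a)$. We assume:

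- **(A1)** $\nu_{\theta,a}$ has density $\exp(\langle\eta_a(\theta),z\rangle-\psi_a(\theta))$ with respect to a measure independent of $\theta$. The coordinates of $Z-m_a(\theta)$ are sub-Gaussian with a common constant.
- **(A2)** $\Theta$ is definable, and $\eta_a,\psi_a,m_a$ are continuous and definable.
- **(A3)** A known nonempty set $\mathcal A_0$ lies in every member of $\mathcal H$. Playing each of its actions once, a *cycle*, gives an unbiased estimate of $\theta$ that is affine in the observations.

For semi-bandits, the set in (A3) will be found by oracle calls. Write
$$I_a(\theta,\lambda)=\mathrm{KL}(\nu_{\theta,a},\nu_{\lambda,a})=\langle\eta_a(\theta)-\eta_a(\lambda),m_a(\theta)\rangle-\psi_a(\theta)+\psi_a(\lambda).$$
Let $r^\star_\theta(\mathcal A)=\max_{a\in\mathcal A}r_\theta(a)$ and $\Delta_a=r^\star_\theta(\mathcal A)-r_\theta(a)$. With $N_a(T)$ counting plays, the regret is $R(T)=\sum_{a\in\mathcal A}\Delta_a\mathbb EN_a(T)$.

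**Known-family benchmark.** An allocation $\alpha\in[0,\infty]^{\mathcal U}$ is *admissible* for $(\mathcal A,\theta)$ if it vanishes outside $\mathcal A$, has an infinite entry, and satisfies
$$\sum_a\alpha_aI_a(\theta,\lambda)\ge1\quad\text{for all }\lambda\in\Theta\text{ with }r^\star_\lambda(\mathcal A)>r^\star_\theta(\mathcal A).\tag{1}$$
Its cost is $\sum_{a\in\mathcal A}\alpha_a\Delta_a$. Let $C^\star(\mathcal A,\theta)$ be the minimum cost and $\mathrm{Opt}(\mathcal A,\theta)$ the set of minimizers. The minimum is finite and attained (Appendix A), so a minimizer is infinite only on optimal actions. Making all those entries infinite leaves the usual Graves–Lai program.

**Definition 1.** A policy is *asymptotically optimal* if, on every instance, it plays in $\mathcal A$ almost surely and $R(T)/\log T\to C^\star(\mathcal A,\theta)$.

No policy with subpolynomial regret on every instance has a smaller coefficient (Lemma A.1).

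**Structural access.** An *oracle* is any set of functions on $\mathcal H$, called queries. Before each round, the learner may evaluate finitely many of them at $\mathcal A$. Let $Q_\infty$ count all evaluations. The *lifetime query complexity* is
$$\mathsf Q=\inf_{\text{asymptotically optimal policies}}\ \sup_{\mathcal A,\theta}\ \mathbb EQ_\infty,\qquad\inf\varnothing=\infty.$$

The *version space* $V\subseteq\mathcal H$ consists of the families consistent with the answers. A query is *useful* if it is nonconstant on $V$. Every run has fewer than $|\mathcal H|$ useful queries, so it has a final version space $V_\infty$. To *exhaust* the oracle is to ask useful queries until none remains.

## 3 THE SQT ALGORITHM

SQT (Stratify, Query, Test) guesses a stratum containing $\theta$ and queries only when its guess changes. A separate test decides whether to exploit. We fix $\varepsilon>0$ throughout.

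### 3.1 Sufficient information and strata

**Definition 2.** A version space $V$ is *sufficient at $\theta$* if $\bigcap_{\mathcal A\in V}\mathrm{Opt}(\mathcal A,\theta)\neq\varnothing$.

Further queries preserve sufficiency. The next lemma, proved in Appendix A, reduces its dependence on $\theta$ to finitely many cases.

**Lemma 1 (Strata).** *There is a finite partition of $\Theta$ into strata with the following properties. Write $S\preceq S'$ if $S\subseteq\overline{S'}$.*

1. *If $S$ meets $\overline{S'}$, then $S\preceq S'$. This is a partial order whose chains have at most $p+1$ members.*
2. *Each $S$ is an increasing union of nonempty compact sets $S^{(h)}$, $h\ge1$.*
3. *If $V$ is sufficient at one point of $S$, it is sufficient throughout $S$. It then has a common optimal allocation $\alpha^V(\theta)$ that is continuous on $S$, with a constant set of infinite entries.*

*Any finitely many prescribed definable subsets of $\Theta$ can be made unions of strata.*

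Fix such a partition. In the **chain game**, an adversary secretly chooses $\mathcal A\in\mathcal H$ and a chain $S_0\prec\cdots\prec S_\ell$. The strata are revealed one at a time. After each, a randomized player must query until its version space is sufficient on that stratum.

Let $\mathsf G$ be the infimum, over strategies, of the worst-case expected total number of queries. Let $\mathsf G_0$ be this value when $\ell=0$. It is the cost of finding a common optimal allocation when $\theta$ is known. SQT assumes $\mathsf G<\infty$ and uses a strategy of cost at most $\mathsf G+\varepsilon/2$ that asks only useful queries.

### 3.2 Guesses and queries

Estimation proceeds in *levels* $j=1,2,\dots$. Let $\bar\theta_j$ average the estimates from the first $n_j=n_0256^j$ cycles, and put $\rho_j=4^{-j}$. Level $j$ is *accurate* if $\|\bar\theta_j-\theta\|\le\rho_j/2$. By sub-Gaussianity, we can choose $n_0$ so that on every instance
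$$\mathbb P(\text{level }j\text{ is inaccurate})\le\delta e^{-16^j},\qquad\delta=\min\{1,\varepsilon/(2|\mathcal H|)\}.\tag{2}$$

To *process* level $j$, complete these cycles and form
$$B_j=\{\lambda\in\Theta:\|\lambda-\bar\theta_j\|\le\rho_j\}.$$
If the strata meeting $B_j$ have a least element, it is the guess $G_j$. Otherwise there is no guess. A new guess is passed to the game strategy, provided the successive distinct guesses still form an increasing chain. If they do not, SQT exhausts the oracle.

Let $V_j$ be the resulting version space. It is sufficient on $G_j$ whenever that guess exists, since an exhausted version space is contained in every other reachable one. Each level is processed once, in order.

### 3.3 Tests and exploitation

For each $V$ sufficient on $S$, fix an action $a^{V,S}$ on which $\alpha^V$ is infinite. For an integer $h\ge1$, a point $\vartheta\in S^{(h)}$ and each $a\in\bigcap_{\mathcal A\in V}\mathcal A$, put
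$$w_a=\begin{cases}b_h,&\alpha^V_a(\vartheta)=\infty,\\(1+3/h)\alpha^V_a(\vartheta)+1/h,&\text{otherwise.}\end{cases}$$

**Lemma 2 (Finite weights).** *One can choose $b_h\in[1,\infty)$ so that, for all such $V,S,\vartheta$, all $\mathcal A\in V$, and all $\lambda\in\Theta^{(h)}:=\bigcup_SS^{(h)}$,*
$$r^\star_\lambda(\mathcal A)-r_\lambda(a^{V,S})\ge1/h\quad\Longrightarrow\quad\sum_aw_aI_a(\vartheta,\lambda)\ge1+2/h.$$

Compactness supplies the remaining constants. Let $W_h$ bound $\sum_a(w_a+1)$, and let $L_h\ge1$ bound $\|\eta_a(\vartheta)-\eta_a(\lambda)\|$ on $\Theta^{(h)}$. Put $\gamma_h=1/(hL_hW_h)$. Choose $\omega_h>0$ so that points of $\Theta^{(h)}$ within $\omega_h$ have every $m_a$ within $\gamma_h/2$.

For $k\ge2$, set $u_k=\lceil\frac14\log_{16}k\rceil$ and $v_k=\lceil\log_{16}(2k)\rceil$. Let $h(k)$ be the largest $h$ satisfying
$$\max\{W_h,\ h/\gamma_h^2\}\le\sqrt k,\qquad\rho_{u_k}\le\omega_h.\tag{3}$$
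It exists for all $k\ge k_0$, for some $k_0$. It is nondecreasing, tends to infinity, and is at most $\sqrt k$.

**Algorithm 1 (SQT).** For epochs $k=k_0,k_0+1,\dots$, with $h=h(k)$:

1. Process all levels through $u_k$. Put $S=G_{u_k}$ and $V=V_{u_k}$. If there is no guess, go to step 4.
2. Let $\vartheta$ be the lexicographically first nearest point of $S^{(h)}$ to $\bar\theta_{u_k}$. For each $a\in\bigcap_{\mathcal A\in V}\mathcal A$, extend its *test stream* to at least $M_a^{(k)}=\lceil kw_a\rceil$ observations.
3. If, for every such $a$, the first $M_a^{(k)}$ observations have average within $\gamma_h$ of $m_a(\vartheta)$, play $a^{V,S}$ for $\lceil e^k\rceil$ rounds and end the epoch.
4. Process all levels through $v_k$. Play $a^{V_{v_k},G_{v_k}}$ for $\lceil e^k\rceil$ rounds, or a member of $\mathcal A_0$ if that guess does not exist.

Test streams persist across epochs and are separate from estimation cycles. Exploitation observations are discarded.

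## 4 FINITE QUERIES AND OPTIMAL REGRET

**Theorem 1 (Exact reduction).** *Under (A1)–(A3), for every class $\mathcal H$, every oracle, and every partition in Lemma 1,*
$$\mathsf Q=\mathsf G,\qquad\mathsf G_0\le\mathsf Q\le(p+1)\mathsf G_0.$$
*If $\mathsf G<\infty$, then SQT is asymptotically optimal and $\mathbb EQ_\infty\le\mathsf G+\varepsilon$ on every instance.*

*Proof sketch.* Accurate levels give nested balls, whose least strata form a chain. The test rarely approves a suboptimal action, and its sampling rates converge to an optimal allocation. Conversely, any optimal policy must eventually hold sufficient information. An arbitrarily small change of parameter can then move it to the next stratum without its noticing, so the policy must play the whole game. See Appendix B. □

It remains to solve the problem with $\theta$ known. The model has *information rank* at most $D\ge1$ if
$$I_a(\theta,\lambda)=\langle\phi_\theta(a),\kappa_\theta(\lambda)\rangle\quad\text{with }\phi_\theta(a),\kappa_\theta(\lambda)\in\mathbb R^D.$$
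We use two types of query. Each returns an action of $\mathcal A$ with maximum score, breaking ties by a fixed order.

- A **bonus query** has score $r_\theta(a)+\sum_j\beta_jI_a(\theta,\lambda_j)$, for a chosen $\theta$ and finitely many $\lambda_j$ and $\beta_j\ge0$.
- An **optimism query** has score $\sup\{r_\lambda(a):\sum_b\alpha_bI_b(\theta,\lambda)<1\}$, for a chosen $\theta$ and $\alpha\in[0,\infty]^{\mathcal U}$.

**Theorem 2 (Arbitrary action sets).** *Assume (A1)–(A3) and information rank at most $D$. With bonus and optimism queries, every class $\mathcal H$ satisfies*
$$\mathsf Q=O\big((p+1)D^2\log K\big),$$
*where the implied constant is absolute.*

*Proof sketch.* The theorems of Carathéodory and Helly leave only $K^{O(D)}$ candidate primal–dual solutions. We query a primal centerpoint of the cheaper candidates and a dual centerpoint of the costlier ones. Every outcome eliminates a $1/(D+1)$ fraction of one group. See Appendix C. □

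In a Bernoulli semi-bandit, an action $A\subseteq[d]$ reveals its arms' independent rewards and earns their sum. The *KL-index oracle* takes $x\in(0,1)^d$ and $n\in[0,\infty]^d$, and returns a maximizer over $A\in\mathcal A$ of
$$\sup\Big\{\sum_{i\in A}\lambda_i:\ \lambda\in(0,1)^d,\ \sum_in_i\,\mathrm{kl}(x_i,\lambda_i)<1\Big\}.$$
This is the index maximized in every round by ESCB (Combes et al., 2015), with infinite counts allowed.

**Corollary 1 (All combinatorial semi-bandits).** *For each $d$, one policy is asymptotically optimal for every nonempty hidden $\mathcal A\subseteq2^{[d]}$ and every $\mu\in(0,1)^d$, using $O(d^4)$ expected KL-index calls. If actions are known to have size at most $m$, then $O(d^3m\log(ed/m))$ calls suffice.*

*Proof.* Taking all $n_i=\infty$ and rescaling gives linear optimization with any positive weights. Weight $1/2$ on $i$ and $1/(4d)$ elsewhere finds an action containing $i$, if one exists. After $d$ such calls, discard unused arms and restrict $\mathcal H$ to the consistent families. Assumptions (A1)–(A3) now hold.

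Since $I_A(\mu,\lambda)=\sum_{i\in A}\mathrm{kl}(\mu_i,\lambda_i)$, we have $p,D\le d$. Bonus queries are linear with positive weights, and optimism queries are KL-index queries. Apply Theorem 2 with $K\le2^d$ or $K\le(ed/m)^m$. □

**Other models.** Gaussian linear bandits with $\mathcal U\subset\mathbb R^d$ and a spanning $\mathcal A_0$ have $D\le d^2$, which gives $O(d^5\log K)$ calls.

Theorem 2 also covers hidden classes of deterministic policies in episodic tabular MDPs. Assume that transitions and Bernoulli rewards have full support, the initial law is known, and $\mathcal A_0$ visits every step–state–action triple. Let $Z$ record the trajectory's transitions and rewards by indicators, and parametrize by its means under $\mathcal A_0$. The divergence is linear in the occupancy measure. The number of calls is therefore polynomial in the numbers of states, actions and steps per episode.

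## 5 STRUCTURAL LOWER BOUND

**Theorem 3 (Information cost of optimal exploration).** *Let $d\ge5$, and consider policies that are asymptotically optimal on all Bernoulli semi-bandits with $d$ arms. If each query has at most $b\ge2$ possible answers, then*
$$\mathsf Q\ge\frac{\lfloor d/5\rfloor^3}{2\log_2b}.$$
*Thus oracles returning one action need $\Omega(d^2)$ calls. With arbitrary yes/no queries, $\mathsf Q=\Theta(d^3)$.*

*Proof sketch.* An optimal allocation is specified by $O(d)$ actions, or $O(d^2)$ bits, and Theorem 1 contributes a factor $d+1$. For the lower bound, the learner needs an optimal action through each of $\Omega(d)$ tied arms. Each such action contains $\Omega(d)$ random bits. Breaking one further tie makes half of these actions suboptimal on average, and this can be repeated $\Omega(d)$ times. See Appendix D. □

## 6 RELATION TO PRIOR WORK

Nguyen & Dam (2026) is the closest work. We adopt their lifetime objective and their observation that optimal sampling rates reveal hidden structure. Lemma A.1 extends that observation from their partition-matroid family to all models considered here. Oracle-efficient bandits with horizon-dependent call counts appear in Ito et al. (2019) and Kim et al. (2025). Cuvelier et al. (2021) solve the Gaussian Graves–Lai program to a prescribed accuracy for known families with suitable optimization routines.

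The estimate–test–exploit design follows Graves & Lai (1997), Lattimore & Szepesvári (2017) and Dong & Ma (2023), who take the action set as known. Testing with finitely many errors is studied by Cover (1973) and Dembo & Peres (1994). Luo & Schulte (2006) bound revisions of a hypothesis by a topological rank. Centerpoint cuts are an established optimization tool (Basu & Oertel, 2017; Vempala et al., 2020), and eliminating opposing certificates is in the spirit of Aho et al. (1983).

## 7 LIMITATIONS AND CONCLUSION

We count oracle calls only. The stratification and candidate lists can be enormous, and we give no bound on running time or finite-horizon regret. ECR-KL's linear memory and finite expected last-query time are not established for SQT. The KL-index oracle is stronger than linear optimization, and its exact complexity remains open between $d^2$ and $d^4$.

Within these limits, polynomial lifetime query bounds do not depend on basis exchange. In the models of Section 2 with polynomial parameter dimension, they hold exactly when an optimal allocation can be found with polynomially many queries at a known parameter.

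## A PRELIMINARIES

**The benchmark is finite and attained.** The cycle estimate is unbiased and uniformly sub-Gaussian. The variational formula for relative entropy therefore gives, for some $c>0$,
$$\sum_{a\in\mathcal A_0}I_a(\theta,\lambda)\ge c\|\theta-\lambda\|^2.\tag{4}$$
Put infinite weight on all optimal actions. A parameter $\lambda$ in (1) that they do not distinguish from $\theta$ must raise some suboptimal action by more than its gap. By continuity, such parameters avoid a fixed neighborhood of $\theta$. Large finite weights on the rest of $\mathcal A_0$ then satisfy (1), by (4).

The space $[0,\infty]^{\mathcal U}$ is compact and metrizable, and nonnegative linear forms on it are continuous. Hence $\mathrm{Opt}(\mathcal A,\theta)$ is nonempty and compact.

**Lemma A.1 (Sufficiency is necessary).** *A feasible policy with $R(T)=o(T^\xi)$ for every $\xi>0$ on every instance satisfies $\liminf R(T)/\log T\ge C^\star$. For an asymptotically optimal policy, $V_\infty$ is almost surely sufficient at $\theta$.*

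*Proof.* Put $X_T=N(T)/\log T$. Fix $\lambda$ as in (1) and $\xi\in(0,1/2)$, and let
$$E_T=\Big\{\sum_aX_{T,a}I_a(\theta,\lambda)\le1-2\xi\Big\}.$$
On $E_T$, actions with $I_a>0$ are played $O(\log T)$ times. Every other action has $r_\lambda(a)=r_\theta(a)<r^\star_\lambda(\mathcal A)$. The cumulative gap under $\lambda$ is thus linear on $E_T$, so $\mathbb P_\lambda(E_T)\le T^{-1+o(1)}$.

Let $\ell_T$ be the log-likelihood ratio of $\theta$ to $\lambda$. The strong law, applied to each action's observation stream, gives $\mathbb P_\theta(E_T,\ \ell_T>(1-\xi)\log T)\to0$. Changing measure,
$$\mathbb P_\theta(E_T)\le o(1)+T^{1-\xi}\,\mathbb P_\lambda(E_T)\longrightarrow0.$$

Consider any weak subsequential limit of the laws of $X_T$. Each constraint in (1) defines a closed set of full measure, which therefore contains the support. Also $\max_aX_{T,a}\ge T/(K\log T)$. So the support consists of admissible allocations, and Fatou's lemma proves the first claim.

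For an asymptotically optimal policy, Fatou's lemma also forces the support into $\mathrm{Opt}(\mathcal A,\theta)$. Hence the distance from $X_T$ to this set tends to zero in probability.

Now couple all families using common observation streams and policy randomness. Suppose the run on $\mathcal A$ has $V_\infty=V$ with positive probability. On this event, the runs on all members of $V$ coincide. Thus, for every tolerance, some point lies within that tolerance of every $\mathrm{Opt}(\mathcal A',\theta)$, $\mathcal A'\in V$. By compactness these sets intersect. □

*Proof of Lemma 1.* The real exponential field is o-minimal (Wilkie, 1996). We use three consequences (van den Dries, 1998, Chapters 3, 6 and 8):

- A definable family of nonempty sets has a definable selection.
- A definable function is continuous on each piece of some finite definable partition of its domain.
- A definable set is definably homeomorphic to a union of open simplices in a finite complex of the same dimension. Finitely many prescribed definable subsets can be made to correspond to unions of these simplices.

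Identify $[0,\infty]$ with $[0,1]$ by $t\mapsto t/(1+t)$. For each of the finitely many $V$, the relation $\alpha\in\bigcap_{\mathcal A\in V}\mathrm{Opt}(\mathcal A,\theta)$ is definable. Choose a definable selection $\alpha^V$ where this intersection is nonempty. Partition its domain into pieces on which it is continuous and has a constant set of infinite entries.

Triangulate $\Theta$ compatibly with all these pieces and the prescribed sets. The preimages of the open simplices are the strata. The order $\preceq$ is the face relation, which gives (1). Open simplices have compact exhaustions, which gives (2). Property (3) holds by construction. □

## B PROOF OF THEOREM 1

The bound $\mathsf G_0\le\mathsf G$ is immediate. Running a one-stratum strategy afresh at each stage gives $\mathsf G\le(p+1)\mathsf G_0$.

### B.1 Query count

The sequence $(\bar\theta_j)$ depends only on the estimation stream, which is independent of the strategy's randomness. If levels $j$ and $j+1$ are accurate, then $B_{j+1}\subseteq B_j$, because $\rho_j/4+\rho_j/8+\rho_j/2<\rho_j$.

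Suppose all levels are accurate. A later guess then meets every earlier ball, so it lies above every earlier guess. Conditional on the estimation stream, SQT plays the game against a fixed chain, at expected cost at most $\mathsf G+\varepsilon/2$.

Some level is inaccurate with probability at most $\delta$, and no run makes more than $|\mathcal H|$ queries. Thus $\mathbb EQ_\infty\le\mathsf G+\varepsilon$.

### B.2 Regret

*Proof of Lemma 2.* Fix $V,S,\mathcal A$. The pairs $(\vartheta,\lambda)$ satisfying the premise form a compact set. On it, $g=\sum_aw_aI_a(\vartheta,\lambda)$ is continuous and nondecreasing in $b_h$.

If an action with infinite allocation has $I_a(\vartheta,\lambda)>0$, then $g\to\infty$ as $b_h\to\infty$. Otherwise
$$r^\star_\lambda(\mathcal A)>r_\lambda(a^{V,S})=r_\vartheta(a^{V,S})=r^\star_\vartheta(\mathcal A),$$
so (1) gives $g\ge1+3/h$. The increasing open sets $\{g>1+2/h\}$ therefore cover the compact set, and one of them suffices. Take the largest $b_h$ over the finitely many $V,S,\mathcal A$. □

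Every action played by SQT lies in all members of a version space, so SQT is feasible. Fix an instance, and let $S_\theta$ be the stratum of $\theta$. Constants below may depend on the instance.

At an accurate level, $B_j$ contains $\theta$ and lies within $3\rho_j/2$ of it. For $j$ beyond some $j_0$, it meets only strata whose closures contain $\theta$. Lemma 1(1) then gives $G_j=S_\theta$.

Choose $k_1\ge k_0$ so that, for $k\ge k_1$, we have $u_k\ge j_0$, $\theta\in S_\theta^{(h(k))}$, and every positive gap is at least $1/h(k)$. Earlier epochs cost $O(1)$.

**Exploitation after a passed test.** Let $k\ge k_1$. Condition on the estimation stream and the strategy's randomness. This fixes $V,S,\vartheta$ and all $M_a^{(k)}$, independently of the test streams.

Suppose $a^{V,S}$ is suboptimal. If the test passes, Lemma 2 shows that the log-likelihood ratio of $\vartheta$ to $\theta$ on the tested samples is at least
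$$\sum_aM_a^{(k)}\big(I_a(\vartheta,\theta)-\gamma_hL_h\big)\ge k(1+2/h)-kW_h\gamma_hL_h=k(1+1/h).$$
It therefore passes with probability at most $e^{-k-k/h}\le e^{-k-\sqrt k}$. Multiplying by $\lceil e^k\rceil$ and summing, step 3 has total expected regret $O(1)$.

**Fallback and estimation.** Suppose $k\ge k_1$ and level $u_k$ is accurate. Then $S=S_\theta$, and the nearest-point rule gives
$$\|\vartheta-\theta\|\le2\|\bar\theta_{u_k}-\theta\|\le\rho_{u_k}\le\omega_h.$$
The test can fail only if a sample average is more than $\gamma_h/2$ from its mean. Each uses at least $k/h$ samples, so by (3) this has probability $O(e^{-c\sqrt k})$. Together with (2), step 4 is reached with probability $O(e^{-k^{1/4}})$.

Since $n_{u_k}=O(\sqrt k)$ and $n_{v_k}=O(k^2)$, estimation through epoch $k$ has expected regret $O(\sqrt k)$. Step 4 exploits a suboptimal action only if level $v_k$ is inaccurate, which has probability at most $e^{-2k}$. This adds $O(1)$ in total.

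**Test plays.** Let $\tau$ be the least $l\ge k_1$ such that all levels from $u_l$ onward are accurate. By (2), $\mathbb P(\tau>l)=O(e^{-l^{1/4}})$, so $\mathbb E\tau^2<\infty$.

For $l\ge\tau$, the guess is $S_\theta$, the version space is $V_\infty$, and $\|\vartheta-\theta\|\le\rho_{u_l}$. By continuity of the finitely many selections, each suboptimal action then satisfies
$$M_a^{(l)}\le l\big(\alpha_a^{V_\infty}(\theta)+\xi_l\big)$$
for a deterministic nonnegative sequence $\xi_l\to0$. For every $l$, (3) gives $M_a^{(l)}\le l^2$. Test samples are reused, so the number of test plays of $a$ through epoch $k$ is
$$\max_{l\le k}M_a^{(l)}\le\tau^2+k\,\alpha_a^{V_\infty}(\theta)+\max_{l\le k}l\xi_l.$$
The last term is $o(k)$, and $\alpha^{V_\infty}(\theta)$ always has cost $C^\star$. Tests therefore have expected regret at most $C^\star k+o(k)$.

For large $T$, round $T$ lies in an epoch $k\le1+\log T$. Summing the contributions gives $R(T)\le(C^\star+o(1))\log T$ on every instance. Lemma A.1 gives the reverse inequality. Thus $\mathsf Q\le\mathsf G$.

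### B.3 From a policy to a game strategy

Take an asymptotically optimal policy with $\sup\mathbb EQ_\infty\le q$. By Lemma A.1, exhausting the oracle gives sufficiency at every parameter.

Fix $\xi>0$. For each chain $\mathbf c=(S_0,\dots,S_i)$ we choose $\theta_{\mathbf c}\in S_i$ and a time $T_{\mathbf c}$, by induction on $i$. For $i=0$, the parameter is arbitrary.

For $i>0$, let $\mathbf c'$ omit the last stratum. Since $\theta_{\mathbf c'}\in\overline{S_i}$, we can make $T_{\mathbf c'}\max_aI_a(\theta_{\mathbf c'},\theta_{\mathbf c})$ arbitrarily small. Using Pinsker's inequality, choose $\theta_{\mathbf c}$ so that the two laws of the first $T_{\mathbf c'}$ rounds are within $\xi$ in total variation, for every $\mathcal A$.

Then choose $T_{\mathbf c}$, later than the previous time, so that under $\theta_{\mathbf c}$ the version space at $T_{\mathbf c}$ is sufficient with probability at least $1-\xi$, for every $\mathcal A$. Lemma A.1 and finiteness of $\mathcal H$ allow this.

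After seeing $\mathbf c$, the player continues a simulation of the policy through round $T_{\mathbf c}$. It draws the new observations from $\theta_{\mathbf c}$ and forwards only useful queries. If the resulting version space is insufficient, it exhausts the oracle.

Consider the simulation without this last step. By induction, its law through stage $i$ is within $i\xi$ of the law under $\theta_{\mathbf c}$ alone. It therefore makes at most $q+p\xi|\mathcal H|$ useful queries in expectation. Some stage is insufficient with probability at most $(p+1)^2\xi$. Hence
$$\mathsf G\le q+\big(p+(p+1)^2\big)\xi|\mathcal H|.$$
Letting $\xi\to0$ proves $\mathsf G\le\mathsf Q$. □

## C PROOF OF THEOREM 2

By Theorem 1, it is enough to reach sufficiency at a known $\theta$ with $O(D^2\log K)$ queries. Write $\phi_a=\phi_\theta(a)$ and $\kappa_\lambda=\kappa_\theta(\lambda)$. We use four facts about $\mathbb R^s$ (Matoušek, 2002):

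- **Carathéodory.** A nonnegative combination of vectors is a nonnegative combination of at most $s$ of them.
- **Helly.** A finite family of convex sets with empty intersection has at most $s+1$ members with empty intersection.
- **Centerpoints.** The convex hull of a finite multiset contains a point such that every halfspace containing it holds at least a $1/(s+1)$ fraction of the multiset.
- **Sign patterns.** The satisfied subsets of $K$ fixed linear inequalities number at most $(K+1)^{s+1}$.

### C.1 Optimal actions

A query with zero bonus finds an optimal action and its value $r^\star$. Let $O$ initially consist of this action, and put
$$\Lambda=\{\lambda:I_a(\theta,\lambda)=0\text{ for all }a\in O\}.$$
Choose a basis of $\mathrm{span}\{\kappa_\lambda:\lambda\in\Lambda\}$ from these vectors, and let $y$ be its sum. A sufficiently small multiple of the bonus $\langle y,\phi_a\rangle$ returns an optimal action maximizing this bonus.

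If its bonus is positive, add it to $O$ and repeat. The dimension of the span strictly decreases. If its bonus is zero, nonnegativity of divergences shows that every optimal action has $I_a=0$ on $\Lambda$, and we stop. This takes at most $D+2$ queries in total and leaves $|O|\le D+1$. The conclusion holds for every family consistent with the answers.

Let $\mathcal U_+=\{a\in\mathcal U:r_\theta(a)<r^\star\}$, with $\Delta_a=r^\star-r_\theta(a)$, and write $\mathcal A_+=\mathcal A\cap\mathcal U_+$. For $b\in\mathcal U_+$, define the closed convex set
$$F_b=\{n\in\mathbb R^D:\langle n,\kappa_\lambda\rangle\ge1\text{ for all }\lambda\in\Lambda\text{ with }r_\lambda(b)>r^\star\}.$$

An action has two roles: it can be played for information, and it is a rival to be ruled out. We separate them. A *pair* $(P,J)$ consists of probes $P\subseteq\mathcal U_+$ containing $\mathcal A_0\cap\mathcal U_+$, and rivals $J\subseteq\mathcal U_+$. With $F_J=\bigcap_{b\in J}F_b$, its value is
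$$v(P,J)=\min\Big\{\sum_{a\in P}\alpha_a\Delta_a:\ \alpha\in\mathbb R_{\ge0}^P,\ \sum_{a\in P}\alpha_a\phi_a\in F_J\Big\}.\tag{5}$$
The program is feasible by (4), because the optimal members of $\mathcal A_0$ carry no information on $\Lambda$. The minimum is attained because all costs are positive.

Infinite weight on $O$ satisfies (1) outside $\Lambda$. Within $\Lambda$, optimal actions carry no information and keep the value $r^\star$. Therefore $C^\star(\mathcal A,\theta)=v(\mathcal A_+,\mathcal A_+)$.

### C.2 A short list of witnesses

There are finitely many pairs. Fix $\zeta>0$ no larger than any difference between two distinct values of (5). A *witness* for $(P,J)$ is a triple $(c,n,y)$ with $c=v(P,J)$ such that:

- **(W1)** $n\in F_J$, and $n=\sum_{a\in P}\alpha_a\phi_a$ for some $\alpha\ge0$ of cost $c$.
- **(W2)** $y$ is a nonnegative combination of the $\kappa_\lambda$, $\lambda\in\Lambda$. It satisfies $\langle y,\phi_a\rangle\le\Delta_a$ for $a\in P$, and $\langle y,n'\rangle>c-\zeta$ for $n'\in F_J$.

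**Lemma C.1.** *Some list of at most $(K+1)^{4D+3}$ witnesses contains one for every pair.*

*Proof.* Fix a pair of value $c$.

*Primal part.* Carathéodory's theorem, applied to the vectors $(\phi_a,\Delta_a)$, gives an optimum supported on a set $P'\subseteq P$ of size at most $D+1$. Among optima supported on $P'$, let $\alpha$ have least norm.

The vectors in $\mathbb R_{\ge0}^{P'}$ with lexicographically smaller (cost, norm) form a convex set. None of them satisfies all rivals in $J$. By Helly's theorem, a set $J'\subseteq J$ of at most $D+1$ rivals already excludes them all. Thus $\alpha$ is the lexicographic minimizer with probes $P'$ and rivals $J'$. It is unique by strict convexity of the squared norm. So $(P',J')$ determines $\alpha$, $c$ and $n=\sum_a\alpha_a\phi_a$.

*Dual part.* The vectors $\sum_{a\in P}\alpha'_a\phi_a$ of cost below $c$ form a convex set disjoint from $F_J$. Helly's theorem gives $J''\subseteq J$ of size at most $D$ with $v(P,J'')=c$.

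Allocations of cost at most $c-\zeta$ form a compact set. Finitely many of the inequalities defining $F_{J''}$ therefore exclude them. The linear program with only those inequalities has value above $c-\zeta$. Duality gives $\beta_\lambda\ge0$ with $\sum_\lambda\beta_\lambda>c-\zeta$ such that $y=\sum_\lambda\beta_\lambda\kappa_\lambda$ satisfies $\langle y,\phi_a\rangle\le\Delta_a$ on $P$. It follows that $\langle y,n'\rangle>c-\zeta$ throughout $F_{J''}$.

*Counting.* Label the pair by $(P',J',J'',\Sigma)$, where $\Sigma=\{a\in\mathcal U_+:\langle y,\phi_a\rangle\le\Delta_a\}$. There are at most $(K+1)^{4D+3}$ labels. Keep one constructed witness for each label that occurs. It serves every pair $(P,J)$ with that label, since $(c,n)$ is determined, $P\subseteq\Sigma$, and $F_J\subseteq F_{J''}$. □

### C.3 Elimination

The oracle performs two tests.

- For $\bar n=\sum_{a\in\mathcal U_+}\bar\alpha_a\phi_a$, make an optimism query with $\bar\alpha$ and infinite weights on $O$. A score above $r^\star$ yields a rival $b\in\mathcal A_+$ with $\bar n\notin F_b$. Otherwise $\bar n$ *passes*, and $\bar n\in F_{\mathcal A_+}$.
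- For a nonnegative combination $\bar y$ of the $\kappa_\lambda$, $\lambda\in\Lambda$, query the bonus $\langle\bar y,\phi_a\rangle$. A score above $r^\star$ yields a probe $a\in\mathcal A_+$ with $\langle\bar y,\phi_a\rangle>\Delta_a$. Otherwise $\bar y$ *passes*, and $\langle\bar y,\phi_a\rangle\le\Delta_a$ on $\mathcal A_+$.

In both tests, optimal actions score exactly $r^\star$.

Call $(P,J)$ *compatible* if $P$ contains every probe found, $J$ contains every rival found, each passed $\bar n$ lies in $F_J$, and each passed $\bar y$ satisfies $\langle\bar y,\phi_a\rangle\le\Delta_a$ on $P$. We start with the list of Lemma C.1 and never delete a witness of a compatible pair.

Let the list have $L$ entries, and let $\Psi$ count unordered couples of entries with different values $c$. Suppose $\Psi>0$. Choose a median value, with $x\le L/2$ entries strictly below it and $z\le L/2$ strictly above. Then $\Psi\le(x+z)L$. Splitting off the larger of these two groups divides the list into a lower part $\mathcal L_-$ and an upper part $\mathcal L_+$ with
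$$|\mathcal L_-|\,|\mathcal L_+|\ge\max\{x,z\}\,L/2\ge\Psi/4.$$
Let $c_0$ be the largest value in $\mathcal L_-$. Values in $\mathcal L_+$ are at least $c_0+\zeta$.

Test a centerpoint $\bar n$ of the vectors $n$ in $\mathcal L_-$ and a centerpoint $\bar y$ of the vectors $y$ in $\mathcal L_+$. Apply the first case that holds.

1. **A rival $b$ is found.** Some inequality of $F_b$ has $\langle\bar n,\kappa_\lambda\rangle<1$. Delete entries of $\mathcal L_-$ with $\langle n,\kappa_\lambda\rangle<1$. They violate (W1) for every compatible pair.
2. **A probe $a$ is found.** Delete entries of $\mathcal L_+$ with $\langle y,\phi_a\rangle>\Delta_a$. They violate (W2) for every compatible pair.
3. **Both pass and $\langle\bar y,\bar n\rangle>c_0$.** Delete entries of $\mathcal L_-$ with $\langle\bar y,n\rangle>c_0$. For a compatible pair, (W1) gives $\langle\bar y,n\rangle\le c\le c_0$.
4. **Both pass and $\langle\bar y,\bar n\rangle\le c_0$.** Delete entries of $\mathcal L_+$ with $\langle y,\bar n\rangle\le c_0$. For a compatible pair, (W2) gives $\langle y,\bar n\rangle>c-\zeta\ge c_0$.

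Each case deletes a halfspace containing the relevant centerpoint, and hence at least a $1/(D+1)$ fraction of one part. So $\Psi$ falls by at least $\Psi/(4(D+1))$. Initially $\log\Psi=O(D\log K)$, so $\Psi=0$ after $O(D^2\log K)$ queries.

### C.4 A common allocation

All compatible pairs now have the same value $c$. Let $P^\circ$ consist of $\mathcal A_0\cap\mathcal U_+$ and the probes found. Let $J^\circ$ contain every $b\in\mathcal U_+$ such that all passed vectors $\bar n$ lie in $F_b$. The pair $(P^\circ,J^\circ)$ is compatible, so its value is $c$.

For every $\mathcal A'$ in the version space, $(\mathcal A'_+,\mathcal A'_+)$ is compatible. Thus
$$C^\star(\mathcal A',\theta)=c,\qquad P^\circ\subseteq\mathcal A'_+\subseteq J^\circ.$$
Take an optimum of (5) for $(P^\circ,J^\circ)$ and add infinite weights on $O$. This allocation is admissible for every such $\mathcal A'$ and has cost $c$. The version space is sufficient. □

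## D PROOF OF THEOREM 3

### D.1 Upper bound

Asking for one action containing each arm, when one exists, takes $O(d^2)$ bits and establishes (A3).

At a known $\theta$, associate with each family a triple $(O,P',J')$. Here $O$ comes from Appendix C.1, and $(P',J')$ from the primal part of Lemma C.1 applied to $(\mathcal A_+,\mathcal A_+)$. This triple determines an optimal allocation, so all families with the same triple share one. It lists at most $3(d+1)$ actions and can be requested in $O(d^2)$ bits. Hence $\mathsf G_0=O(d^2)$, and Theorem 1 gives $\mathsf Q=O(d^3)$.

### D.2 Lower bound

**The families.** Let $s=\lfloor d/5\rfloor$. Designate tag arms $t_i$, address arms $e_{j,0},e_{j,1}$ and payload arms $z_{j,0},z_{j,1}$, for $i,j\in[s]$. For a function $f:[s]\times\{0,1\}^s\to\{0,1\}^s$, let $\mathcal A_f$ contain all $d$ singletons and all actions
$$A_f(i,x)=\{t_i\}\cup\{e_{j,x_j}:j\in[s]\}\cup\{z_{j,f(i,x)_j}:j\in[s]\}.$$
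The singletons supply (A3). By Theorem 1, it suffices to bound the game value for this class.

**The chains.** For a binary string $\sigma$ of length $\ell<s$, let $\Theta_\sigma$ consist of the mean vectors that exceed $1/2$ on the arms $e_{j,\sigma_j}$, $j\le\ell$, and equal $1/2$ elsewhere. Make these sets unions of strata.

If $\sigma'$ extends $\sigma$ by one bit, then $\Theta_\sigma\subseteq\overline{\Theta_{\sigma'}}$. Any stratum in $\Theta_\sigma$ thus meets the closure of a stratum in $\Theta_{\sigma'}$. By Lemma 1(1), we can recursively choose strata $S_\sigma\subseteq\Theta_\sigma$ with $S_\sigma\prec S_{\sigma'}$.

**What sufficiency reveals.** On $\Theta_\sigma$, the optimal actions are exactly the $A_f(i,x)$ with $x$ extending $\sigma$. Raising the mean of $t_i$ by any small $u>0$ raises the optimal value. Constraint (1) therefore gives
$$\sum_{A\ni t_i}\alpha_A\ge1/\mathrm{kl}(1/2,1/2+u).$$
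Letting $u\to0$, a common optimal allocation is infinite on some action containing $t_i$. That action is optimal and belongs to every family in the version space. Hence, for each $i$, sufficiency on $S_\sigma$ determines $f(i,x)$ for some $x$ extending $\sigma$.

**Counting.** Draw $f$ and $\sigma\in\{0,1\}^s$ uniformly and independently. Reveal the strata of the prefixes of lengths $0,\dots,s-1$. After stage $\ell$, let $x^{i,\ell}$ be the first string extending the current prefix whose value $f(i,x^{i,\ell})$ is determined.

Call $(i,\ell)$ *lost* if $x^{i,\ell}_{\ell+1}\ne\sigma_{\ell+1}$. The next bit is independent of the play so far, so the number $U$ of lost indices has $\mathbb EU=s^2/2$. Lost indices give distinct arguments $(i,x^{i,\ell})$, because $\ell+1$ is the first position where $x^{i,\ell}$ differs from $\sigma$.

Condition on $\sigma$ and the player's randomness. The strategy is then a decision tree with branching at most $b$, applied to a uniform $f$. A leaf with $U$ lost indices fixes $U$ values of $f$, so it has probability at most $2^{-sU}$. Kraft's inequality bounds the entropy of the leaf by $\log_2b$ times its expected depth. Averaging,
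$$\mathbb E[\text{number of queries}]\cdot\log_2b\ \ge\ s\,\mathbb EU=s^3/2.$$
This proves the bound. Taking $b=2$ and $b=2^d$ gives the two stated consequences. □
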